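# THE LIMITS OF BASIS AVERAGING IN BIVARIATE HARD THRESHOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fryzlewicz (2007) combined basis averaging with rules that keep or kill a coefficient after inspecting one auxiliary Gaussian variable, and came within a factor $(\log n)^{3/2}$ of the minimax rate over Besov balls $b^\nu_{p,q}$ with $\nu>1/p$. We find the smallest possible factor when the bases, weights, auxiliary linear functionals and keep regions are arbitrary but non-random, and the noise variance is known. Among estimators with nearly parametric risk at zero, and uniformly over a slowly growing range of radii, it has order $(\log n)^{\max(\gamma,0)}$, where $\gamma=(6/p-3-4\nu)/(2\nu+1)$. A single average of bivariate estimators attains this for all $\nu$ up to any prescribed bound. In particular, it is exactly rate-adaptive for $p\ge2/3$. No fixed number of auxiliary variables does better. In contrast, univariate rules, chi-square rules and estimators without averaging all lose at least $(\log n)^{2\nu/(2\nu+1)}$.

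*Key words and phrases:* Adaptation, basis averaging, Besov space, Chebyshev polynomial, information pooling, wavelet shrinkage.

## 1. Introduction

Suppose that a function is observed at $n=2^J$ equispaced points in i.i.d. Gaussian noise of known variance, taken to be one. An orthonormal discrete wavelet transform gives

$$X_{j,k}=\theta_{j,k}+\varepsilon_{j,k},\qquad j=0,\dots,J-1,\quad k=1,\dots,2^j,\tag{1.1}$$

together with one smooth coefficient, where the $\varepsilon_{j,k}$ are i.i.d. $N(0,1)$. Over a Besov ball $b^\nu_{p,q}$ with $\nu>1/p$, the minimax mean-square error has order $n^{-2\nu/(2\nu+1)}$ (Donoho and Johnstone (1998)). Universal thresholding (Donoho and Johnstone (1994)) needs no knowledge of the ball, and loses a factor $(\log n)^{2\nu/(2\nu+1)}$.

The known ways of removing this factor base each decision on many observations. Donoho and Johnstone (1995) and Johnstone and Silverman (2005) estimate thresholds from whole resolution levels. Cai (1999) uses blocks of length $\log n$, and obtains the exact rate for $p\ge2$. In density estimation, Chesneau and Lecué (2009) average thresholding estimators with data-dependent weights. The closest lower bounds to ours are those of Cai (2008). Working in one basis, he showed that separable rules must pay the logarithmic factor, and that adaptation requires the pooling of order $\log n$ observations. These bounds do not cover basis averaging (Kohn, Marron and Yau (2000)) or cycle spinning (Coifman and Donoho (1995)), where an estimated coefficient can depend on all the data.

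Fryzlewicz (2007) proposed keeping a coefficient $Y$ when a chi-square statistic, formed from $Y$ and a generic Gaussian variable $Z$, is large. His BITUP algorithm takes $Z$ to be a parent coefficient. His BABTE algorithm takes $Z$ from a second basis and averages the two estimates. Both risk bounds exceed the minimax rate by $(\log n)^{3/2}$. His simulations suggest that a second variable helps and that a third does not.

In this paper, we determine how far this scheme can be improved. Section 2 defines the class of estimators, all of which are required to have nearly parametric risk at zero. Section 3 shows that chi-square and univariate rules lose $(\log n)^{2\nu/(2\nu+1)}$ however many bases are averaged. It also gives a smaller lower bound, valid for all keep regions and any fixed number of variables, which diverges only in part of the range $p<2/3$. Sections 4 and 5 construct an average of bivariate estimators that attains the latter bound for all $\nu$ up to a prescribed $\bar\nu$. Thus exact adaptation is possible even though no weight depends on the data and no decision uses more than two linear statistics. The construction uses $n^4$ bases, which are not wavelet bases, and is not intended for practical use. All proofs are in the Appendix.

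## 2. Motivation and preliminaries

Write $R(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2$, which is $n$ times the mean-square error. Let $P_j$ be the projection onto level $j$, and put $D=2^j$, $X_j=P_jX$ and $\theta_j=P_j\theta$. Throughout, $0<p,q\le\infty$, $\nu>1/p$, $s=\nu+1/2-1/p$, and

$$b^\nu_{p,q}(C)=\Big\{\theta:\ \big\|(2^{js}n^{-1/2}\|\theta_j\|_p)_{j\ge0}\big\|_q\le C\Big\}.$$

The minimax value of $R$ on this ball has order $M=(C^2n)^{1/(2\nu+1)}$. The bounds of Fryzlewicz (2007) display this dependence on $C$, and we likewise treat the radius as unknown. With $\tau=2^{\sqrt J}$, we measure the cost of adaptation by

$$\Lambda_n(\hat\theta)=\sup_{1\le C\le\tau}\ \sup_{\theta\in b^\nu_{p,q}(C)}\frac{R(\hat\theta,\theta)}{M}.$$

Note that $\tau=n^{o(1)}$ exceeds every power of $J$. Inequalities are asserted for large $n$. The constants in $\lesssim$, and the positive constants $c$, may depend on fixed parameters such as $\nu$ and $p$, but not on $n$, $j$ or $\theta$.

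An *$m$-variate hard thresholding estimator* has the form

$$\sum_{i=1}^nu_i\,Y_i\,I\{(Y_i,Z_i)\in A_i\},\qquad Y_i=\langle u_i,X\rangle,\tag{2.1}$$

where $(u_i)$ is an orthonormal basis, $Z_i$ consists of $m-1$ linear functionals of $X$, and $A_i$ is a Borel set. Let $\mathcal H_m$ be the class of finite convex combinations of such estimators. The bases, functionals, sets and weights may depend on $n$, but not on the data. BABTE, BITUP with pre-set shifts, and their translation-invariant versions belong to $\mathcal H_2$. Every $\hat\theta\in\mathcal H_m$ satisfies $\|\hat\theta\|\le\|X\|$.

To exclude estimators tuned to one ball, we require

$$R(\hat\theta,0)\le n^{o(1)}.\tag{2.2}$$

This holds for any estimator that is near-minimax for every $\nu$, including those just listed.

**Spreading.** Our bases arise from the following dilation. Let $W$ be the finest level, of dimension $N=n/2$, and draw a uniformly random orthonormal basis of $W$. To *spread* a unit vector $e\perp W$ by a factor $L\ge2$, allot $L-1$ elements of this basis to it, and combine $e$ with them through a fixed orthogonal matrix with constant first column. This produces $L$ orthonormal vectors

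$$u=ae+bg,\qquad a=L^{-1/2},\quad b=(1-a^2)^{1/2},$$

in which each $g$ is uniform on the unit sphere of $W$. Different vectors $e$ receive disjoint allotments.

We write $E^*$ for expectation over such auxiliary randomness, with $X$ fixed. A rule that keeps $Y$ "with probability $h(Y,Z)$" uses the set $\{h>U\}$, where $U$ is an auxiliary uniform variable. Each realisation is therefore of the form (2.1).

**Example.** The following heuristic, which is not used in the proofs, shows what the second variable can do. Spread $e$, and keep each of the $L$ coefficients exactly when $YZ>0$. For large $L$, these coefficients are mostly noise from $W$. Each contributes about $a(2\pi)^{-1/2}\operatorname{sign}Z$ in the direction $e$, so the total is

$$\{L/(2\pi)\}^{1/2}\operatorname{sign}Z,$$

while their contributions in $W$ largely cancel on averaging. Although every basis merely deletes coefficients, the average can add a large function of $Z$, of either sign, to the estimate of $\langle e,\theta\rangle$.

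## 3. Generic lower bounds

### 3.1. Univariate, chi-square and single-basis rules

Call a rule in (2.1) *symmetric* if its decision is unchanged by the reflection $X\mapsto X-2Y_iu_i$. The chi-square statistic of $(Y_i,Z_i)$ is the squared length of the projection of $X$ onto a subspace containing $u_i$. Hence chi-square rules are symmetric, whatever their thresholds and auxiliary variables.

**Theorem 3.1.** *Fix $m$ and $C>0$, and let $\hat\theta\in\mathcal H_m$ satisfy (2.2). Suppose that (i) $m=1$, or (ii) all rules are symmetric, or (iii) $\hat\theta$ is a single estimator of the form (2.1). Then*

$$\sup_{\theta\in b^\nu_{p,q}(C)}R(\hat\theta,\theta)\gtrsim M(\log n)^{2\nu/(2\nu+1)}.$$

Universal hard thresholding attains this order. Under (2.2), therefore, no choice of thresholds, partners or bases gives BABTE or BITUP a better rate, with or without cycle spinning. The change of measure in the proof is that of Brown and Low (1996) and Cai (2008). The additional task is to rule out cancellation between bases.

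### 3.2. Arbitrary rules

Define

$$\gamma=\frac{6/p-3-4\nu}{2\nu+1},\qquad\gamma_+=\max(\gamma,0).$$

**Theorem 3.2.** *Fix $m$. If $\hat\theta\in\mathcal H_m$ satisfies (2.2), then $\Lambda_n(\hat\theta)\gtrsim(\log n)^{\gamma_+}$.*

The exponent is positive precisely when $1/p<\nu<\frac32(1/p-1/2)$, which requires $p<2/3$. For instance, when $p=1/2$ it is positive for $2<\nu<9/4$.

The proof shows that the mean response to a spike is a polynomial of degree $O(\log n)$ in the proportion of spikes, up to a negligible error. Such a polynomial cannot change fast enough. This resembles the polynomial method of Nisan and Szegedy (1994). Unlike Theorem 3.1, the argument uses several radii at once.

## 4. Construction I: the coarse levels

The estimator keeps the smooth coefficient and the levels with $D<\tau$. It kills the levels with $D>n/\tau$, except for the directions in $W$ used for spreading. Each remaining level is treated by a randomised procedure, whose $E^*$-average output is denoted by $\hat\theta^{[j]}$. This output has components in level $j$ and in $W$.

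Here we treat $\tau\le D\le\sqrt n$. We first design a shrinkage rule that is a mixture of cosines of small total weight, and then reproduce it by bivariate thresholding. The representation by random cosines follows Barron (1993). Let $T_d$ be the Chebyshev polynomial of degree $d$.

1. Let $\lambda$ range over $1,2,4,\dots,\bar\lambda$, where $4\sqrt J\le\bar\lambda<8\sqrt J$. Put $\chi_1(y)=\min\{1,(2-|y|)_+\}$, and $\chi_\lambda(y)=\chi_1(y/\lambda)-\chi_1(2y/\lambda)$ for $\lambda\ge2$. Define
$$\kappa=\lceil\sqrt J+(J/2-j)/5\rceil,\qquad d_\lambda=\min(\lambda^3,\kappa),\qquad \Pi_d(y)=\frac{y\{1-T_d(y)\}}{d^2(1-y)},$$
and, for $x\in\mathbb R^D$,
$$U_\lambda(x)=\frac{(1+\lambda^{-2})^{1/2}}D\sum_{l=1}^De^{-x_l^2/(2\lambda^2)},\qquad F_\lambda=\Pi_{d_\lambda}\big(U_\lambda^{\lambda^2}\big),\qquad G_k(x)=x_k\sum_\lambda\chi_\lambda(x_k)F_\lambda(x).$$
The rule to be reproduced is $X_{j,k}-G_k(X_j)$.

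2. Spread each coordinate vector $e_k$ of level $j$ by $L=\lceil25^\kappa\tau\rceil$. Since $25<2^5$, we have $DL\le n^{1/2+o(1)}$.

3. Let $\omega(y)=(1-J^2|y|)_+$. Put $\beta_0(y)=E\{V\omega(V)\}$ and $\beta_1(y)=E\{|V|\omega(V)\}$, where $V\sim N(y,b^2)$. Independently of the basis, draw a linear functional $Z_k$ of $X_j$ and a function $\psi_k:\mathbb R\to[-1,1]$, from a law not depending on the data, such that
$$E^*\psi_k(Z_k)=\frac{2aG_k(X_j)}{\beta_1(aX_{j,k})}-\frac{\beta_0(aX_{j,k})}{\beta_1(aX_{j,k})}\,I(|aX_{j,k}|\le J)\quad\text{for every }X_j.\tag{4.1}$$

4. Kill each of the $L$ coefficients $Y$ attached to $e_k$ with probability $\omega(Y)\{1+\psi_k(Z_k)\operatorname{sign}Y\}/2$.

Write $\mathcal E_\lambda=\sum_k\min(\theta_{j,k}^2,\lambda^2)$. The procedure satisfies the following oracle inequality.

**Proposition 4.1.** *The law required in step 3 exists. If $\|\theta_W\|^2\le n$, then $E\|P_W\hat\theta^{[j]}\|^2\le n^{o(1)}$ and*

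$$E\|P_j\hat\theta^{[j]}-\theta_j\|^2\lesssim\sum_\lambda\min\Big(\mathcal E_\lambda,\frac D{d_\lambda^2}\Big)+n^{o(1)}+n^{-1/3}\|\theta_W\|^2.$$

## 5. Construction II: the fine levels

Construction I keeps most of its $DL$ coefficients even under pure noise. This leaves a squared error of order $(DL)^2/n$ in $W$, which is too large when $D$ is well above $\sqrt n$. For $\sqrt n<D\le n/\tau$, we therefore use rules that almost never keep pure noise. They produce a radial shrinkage factor by averaging over directions, a device also used in approximation theory by Safran, Eldan and Shamir (2019).

Fix $\bar\nu<\infty$, and put

$$\eta=\frac1{2\bar\nu+4},\qquad\Gamma=\frac nD,\qquad w=\Gamma^{\eta-1/2},\qquad L=\lceil\Gamma^{1-\eta}\rceil,\qquad t=4\sqrt J.$$

1. Let $d$ be the largest integer in $[0,J]$ with $\sum_{i\le d}\binom{9J}i2^i\le\Gamma^{\eta/4}$. Define
$$Q(y)=\sum_{i=0}^d\binom{9J}i(1-y)^iy^{9J-i}=\sum_{l=8J}^{9J}q_ly^l,$$
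$$\Psi(z)=\operatorname{sign}(z)\Big\{\sum_lq_l(z^2-2l)_+^{1/2}-(|z|-t)_+\Big\}.$$
Put $\psi=2a\Psi/(wb\mu_0)$, where $\mu_0=\sqrt N\,E^*|g_1|\ge(2/\pi)^{1/2}$ and $g_1$ is a coordinate of $g$.

2. With probability $1-w$, use the coordinate basis of level $j$. Draw $v\sim N(0,I_D/D)$, and keep $X_{j,k}$ if $|X_{j,k}|>\tau$ or $|\langle v,X_j\rangle|>t$.

3. Otherwise, draw an independent uniformly random orthonormal basis of level $j$, and spread each of its vectors $e$ by $L$. With $Z=\langle e,X\rangle$, keep each coefficient $Y$ attached to $e$ with probability $\{\psi(Z)\operatorname{sign}Y\}_+$.

Since $\sum q_l=1$ and $\sum|q_l|\le\Gamma^{\eta/4}$, we have $\|\Psi\|_\infty\lesssim\sqrt J\,\Gamma^{\eta/4}$. Also $w/a\ge\Gamma^{\eta/2}$ and $\Gamma\ge\tau$, so $|\psi|\le1$. The two constructions together use $\sum_jD(L-1)=o(n)$ directions of $W$, so the allotments can be made disjoint.

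### 5.1. Risk at one level

**Proposition 5.1.** *Suppose that $\|\theta\|\le n$ and $\|\theta_W\|^2\le n/J$.*

*(a) If $\|\theta_j\|^2\le D/16$, then $E\|P_W\hat\theta^{[j]}\|^2\lesssim1$ and*
$$E\|P_j\hat\theta^{[j]}-\theta_j\|^2\lesssim1+w^2\|\theta_j\|^2+\mathcal E_\tau.$$

*(b) If $D\le n^{1-c}$ for a fixed $c>0$, then $E\|P_W\hat\theta^{[j]}\|^2\lesssim D+w^2\|\theta_j\|^2$ and, for $2<p<\infty$,*
$$E\|P_j\hat\theta^{[j]}-\theta_j\|^2\lesssim D+w^2\|\theta_j\|^2+\min\big(JD,\ \tau^{2-p}\|\theta_j\|_p^p\big).$$

### 5.2. Optimality of the combined estimator

Combining the levels and replacing $E^*$ by a finite average gives our main result.

**Theorem 5.1.** *For every $\bar\nu<\infty$, there is an equally weighted average $\hat\theta$ of $n^4$ bivariate hard thresholding estimators that satisfies (2.2) and, for all $0<p,q\le\infty$ and $1/p<\nu\le\bar\nu$,*

$$\Lambda_n(\hat\theta)\lesssim(\log n)^{\gamma_+}.$$

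*In particular, if also $p\ge2/3$, its maximal mean-square error on $b^\nu_{p,q}(C)$ has the minimax order $n^{-2\nu/(2\nu+1)}$ for each fixed $C$.*

**Bivariate versus $m$-variate thresholding.** For $\nu>1/p$, we always have $\gamma_+<2\nu/(2\nu+1)$. By Theorems 3.1, 3.2 and 5.1, passing from $\mathcal H_1$ to $\mathcal H_2$ strictly improves the best order of $\Lambda_n$ under (2.2), while passing to any fixed $\mathcal H_m$ brings nothing further. The improvement needs both averaging and asymmetric rules. We have not determined the least number of bases that it needs.

## Appendix 1. Proofs

We use the following standard facts. If a polynomial $f$ of degree at most $d$ is bounded by one on $[-1,1]$, then the inequalities of Markov and Chebyshev give

$$|f'|\le d^2\ \text{ on }[-1,1],\qquad |f(1+x)|\le T_d(1+x)\le e^{d\sqrt{2x}}\quad(x\ge0).\tag{A.1}$$

If $g$ is uniform on the unit sphere of $\mathbb R^k$, then $P(\sqrt k|g_1|>y)\le2e^{-y^2/2}$. For any scalar random variable $V$, the Cauchy–Schwarz inequality gives

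$$\|E(Vg)\|\le k^{-1/2}(EV^2)^{1/2}.\tag{A.2}$$

For finite $p$, put $\alpha=2/\{p(2\nu+1)\}<1$, so that $\gamma=(3-p/2)\alpha-2$.

In the first two proofs, $i$ indexes all vectors of all the bases. We write $\hat\theta=\sum_iw_iu_iY_ih_i$, where $h_i$ is the indicator in (2.1) and $\sum_iw_iu_iu_i^T=I$. Let $R_0=R(\hat\theta,0)$.

**Proof of Theorem 3.1.** In case (i), replace $\hat\theta(X)$ by $\{\hat\theta(X)-\hat\theta(-X)\}/2$. This increases neither $R_0$ nor the maximal risk, and it averages the symmetric rules $A_i\cap(-A_i)$ and $A_i\cup(-A_i)$. It therefore suffices to treat (ii) and (iii).

Let $\lambda^2=c_0\log n$, with $c_0$ small, and take the largest $j$ with $\lambda D^{\nu+1/2}\le C\sqrt n$. Give $\theta_j$ independent, equally likely entries $\pm\lambda$, and set the other levels to zero. Then $\theta\in b^\nu_{p,q}(C)$ and $D\lambda^2\asymp M(\log n)^{2\nu/(2\nu+1)}$. Put

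$$a_i=\|P_ju_i\|,\qquad\mu_i=\langle u_i,\theta\rangle,\qquad\pi_i=E_0(Y_i^2h_i),$$

and note that $\sum w_ia_i^2=D$. We claim that

$$\sum_iw_ia_i^2\pi_i\le(DR_0)^{1/2}.\tag{A.3}$$

In case (iii), this follows from $\sum\pi_i=R_0\le D$. In case (ii), $P_ju_i-a_i^2u_i$ is orthogonal to $u_i$, so symmetry gives $E_0(\langle P_ju_i,X\rangle Y_ih_i)=a_i^2\pi_i$. The left side of (A.3) then equals $E_0\langle\hat\theta,X_j\rangle$, and Cauchy–Schwarz applies.

Let $\delta_i$ be the length of the projection of $\theta$ onto the span of the vectors defining $(Y_i,Z_i)$. For every $y>0$ we have $E_0h_i\le y+\pi_i/y^2$, so $E_0h_i\le2\pi_i^{1/3}$. The likelihood ratio $\ell_i$ of $(Y_i,Z_i)$ satisfies $E_0\{(1+Y_i^2)^2\ell_i^2\}\lesssim(1+\delta_i^4)e^{\delta_i^2}$. Hence

$$r_i(\theta):=\min\big[1,E_\theta\{(1+Y_i^2)h_i\}\big]\lesssim\pi_i^{1/6}e^{\delta_i^2}.$$

Under the prior, $E\langle v,\theta\rangle^4\le3\lambda^4\|P_jv\|^4$ for every $v$. It follows that $E(\mu_i^2\delta_i^2)\le3m\lambda^4a_i^2$, and so $E\{\mu_i^2I(\delta_i^2>24m\lambda^2)\}\le\lambda^2a_i^2/8$. By Jensen's inequality and (A.3),

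$$E\sum_iw_i\mu_i^2r_i\le D\lambda^2\Big[\frac18+O\big\{n^{24mc_0}(R_0/D)^{1/12}\big\}\Big]\le\frac{D\lambda^2}4\tag{A.4}$$

when $c_0$ is small enough.

In case (iii), the loss is at least $\sum\mu_i^2(1-h_i)$. By (A.4), the Bayes risk is at least $3D\lambda^2/4$.

In case (ii), condition on $|Y_i|$ and on the component of $X$ orthogonal to $u_i$. This gives

$$\mu_iE_\theta(Y_ih_i)=E_\theta\{h_i\,\mu_iY_i\tanh(\mu_iY_i)\}\le\mu_i^2r_i,$$

because $\mu_iY_i\tanh(\mu_iY_i)$ lies in $[0,\mu_i^2Y_i^2]$ and has mean $\mu_i^2$. Thus $E\langle\hat\theta,\theta\rangle\le D\lambda^2/4$, and the Bayes risk is at least $D\lambda^2/2$. ∎

**Proof of Theorem 3.2.** For $\gamma\le0$, this is the classical minimax bound. Suppose that $\gamma>0$. Put $\lambda^2=(\log n)/(4\nu+2)$, and choose $j$ with $n^{-1/2}D^{\nu+1/2}\asymp\sqrt\tau$.

Let the entries of $\theta_j$ be independently $0,\lambda,-\lambda$ with probabilities $1-\epsilon,\epsilon/2,\epsilon/2$, where $\epsilon=z/\lambda^2$, and let the other levels vanish. Write $E_{z,k,\pm}$ for expectation when $\theta_{j,k}$ is instead fixed at $\pm\lambda$. Define the polynomial

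$$H(z)=\frac1{2D\lambda}\sum_{k=1}^D\big(E_{z,k,+}\hat\theta_{j,k}-E_{z,k,-}\hat\theta_{j,k}\big).$$

*Values on the real line.* A change of measure gives $|H(0)|\le\lambda^{-1}e^{\lambda^2/2}(R_0/D)^{1/2}\to0$.

Now let $J^{-2}\le z\le1/4$. By Jensen's inequality, the Bayes risk is at least $Dz\{1-H(z)\}^2$. Except with probability $e^{-D\epsilon/3}$, there are at most $2D\epsilon$ nonzero entries. In that case $\theta$ lies in the ball of radius

$$C=n^{-1/2}D^{\nu+1/2}(2\epsilon\lambda^p)^{1/p}\in[1,\tau],$$

for which $M=D(2\epsilon\lambda^p)^\alpha$. Since $\|\hat\theta\|\le\|X\|$, the exceptional event contributes $o(1)$ to the Bayes risk. Therefore

$$\{1-H(z)\}^2\le2\Lambda_nz^{\alpha-1}\lambda^{(p-2)\alpha}+o(1)\lesssim\Lambda_nJ^{-\gamma}+o(1),\tag{A.5}$$

uniformly on $[J^{-2},1/4]$.

*Values on a disc.* For complex $|z|\le1/2$, the prior becomes a complex product measure of total variation at most $(1+2|\epsilon|)^D\le2^n$. Each $Y_ih_i$ is a function of $y=V^TX$, bounded by $\|y\|$, where $V$ has at most $m$ orthonormal columns. Let $v_l$ be the rows of $V$ at level $j$. Under $E_{z,k,\pm}$, the complex density of $y$ has a Fourier transform of modulus

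$$e^{-\|\xi\|^2/2}\prod_{l\ne k}\big|1-\epsilon\{1-\cos(\lambda\langle v_l,\xi\rangle)\}\big|\le e^{-(1-|z|)\|\xi\|^2/2}\le e^{-\|\xi\|^2/4}.$$

The density is thus bounded by a constant depending on $m$, and the region $\|y\|\le n$ contributes $O(n^{m+1})$ to $E_{z,k,\pm}(Y_ih_i)$. The density is also a mixture of Gaussians whose centres have norm at most $\lambda\sqrt D\le n/2$. The remaining region therefore contributes $O(2^ne^{-cn^2})$. Finally, $\sum_iw_i|\langle u_i,e_k\rangle|\le\sqrt n$, so $|H(z)|\le n^{m+2}$ on the disc.

*Conclusion.* By Cauchy's estimates, the Taylor polynomial of $1-H$ of degree $(m+3)J$ approximates it within $1/n$ on $|z|\le1/4$. The decreasing affine map of $[J^{-2},1/4]$ onto $[-1,1]$ sends $0$ to $1+O(J^{-2})$. Hence (A.1) gives

$$|1-H(0)|\lesssim\max_{J^{-2}\le z\le1/4}|1-H(z)|+1/n.$$

The left side tends to one, so (A.5) yields $\Lambda_n\gtrsim J^\gamma$. ∎

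**Proof of Proposition 4.1.** *Existence.* Let $\|f\|_{\mathcal A}$ be the total variation of the measure whose Fourier transform is $f$. This norm is submultiplicative and dominates the supremum norm. In one variable, $\|f\|_{\mathcal A}\lesssim\|f\|_2+\|f'\|_2$.

Each $e^{-x_l^2/(2\lambda^2)}$ has norm one, so $\|U_\lambda^{\lambda^2}\|_{\mathcal A}\le\sqrt e$. The Chebyshev recurrence shows that the absolute values of the coefficients of $T_d$ sum to at most $3^d$. The same holds for $\Pi_d$, on expanding each $(1-y^i)/(1-y)$. Therefore

$$\|F_\lambda\|_{\mathcal A}\le(3\sqrt e)^\kappa\le5^\kappa.\tag{A.6}$$

On $[-1,1]$, we have $\beta_1\gtrsim J^{-4}$ and $|\beta_1'|\le1$. Since $2a\bar\lambda\le1$, the function $y\chi_\lambda(y)/\beta_1(ay)$ has norm $J^{O(1)}$. The first term in (4.1) thus has norm at most $a5^\kappa J^{O(1)}\le1/2$. Being real, it is a probability mixture of functions $A\cos(\langle v,X_j\rangle+\phi)$ with $|A|\le1/2$.

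The ratio $\beta_0(y)/\beta_1(y)$ is a weighted mean of $\tanh(vy/b^2)$ over $0\le v\le J^{-2}$. The second term in (4.1) is therefore a function of $X_{j,k}$ bounded by $2/J\le1/2$. Choosing one of the two terms with equal probabilities, and doubling it, gives $(\psi_k,Z_k)$.

*Accuracy of the reproduction.* If nothing were killed, the average output would be $X_j+D(L-1)X_W/N$. Killed coefficients have $|Y|\le1$, so (A.2) gives

$$\|P_W\hat\theta^{[j]}\|\le DL\big(\|X_W\|/N+N^{-1/2}\big).$$

This proves the bound in $W$. The $k$th coordinate of $P_j\hat\theta^{[j]}$ is

$$X_{j,k}-\frac1{2a}\big[E^*\{Y\omega(Y)\}+E^*\{|Y|\omega(Y)\}\,E^*\psi_k(Z_k)\big],\tag{A.7}$$

where $Y$ is distributed as $aX_{j,k}+b\|X_W\|g_1$.

If $\zeta\sim N(0,I_N)$ is independent of $g$, then $\|\zeta\|g_1$ is standard normal. Both $y\omega(y)$ and $|y|\omega(y)$ are 1-Lipschitz. Their expectations in (A.7) thus differ from $\beta_0(aX_{j,k})$ and $\beta_1(aX_{j,k})$ by at most $N^{-1/2}E_\zeta\big|\|X_W\|-\|\zeta\|\big|$, whose mean square is $O\{(1+\|\theta_W\|^2)/N\}$. Also $|\beta_0(y)|\le e^{-(J-1)^2/2}$ for $|y|>J$. By (4.1),

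$$E\|P_j\hat\theta^{[j]}-X_j+G(X_j)\|^2\lesssim1+DL\|\theta_W\|^2/N\lesssim1+n^{-1/3}\|\theta_W\|^2.$$

*Risk of $X_j-G(X_j)$.* Put $S_\lambda=(EU_\lambda)^{\lambda^2}$ and $f_\lambda=\Pi_{d_\lambda}(S_\lambda)$. From $EU_\lambda=D^{-1}\sum_ke^{-\theta_{j,k}^2/(2\lambda^2+2)}$, we obtain

$$\frac{\mathcal E_\lambda}{5D}\le\lambda^2(1-EU_\lambda)\le\frac{\mathcal E_\lambda}D,\qquad\text{so that}\qquad1-\frac{\mathcal E_\lambda}D\le S_\lambda\le e^{-\mathcal E_\lambda/(5D)}.$$

The polynomial $\Pi_d$ has degree $d$ and $\Pi_d(1)=1$. By (A.1), $|\Pi_d|\le1$ and then $|\Pi_d'|\le d^2$ on $[-1,1]$. Moreover, $0\le\Pi_d(y)\le2y/\{d^2(1-y)\}$ on $[0,1)$. Hence

$$0\le f_\lambda\le\min\Big(1,\frac{10D}{d_\lambda^2\mathcal E_\lambda}\Big),\qquad1-f_\lambda\le\frac{d_\lambda^2\mathcal E_\lambda}D\le\frac{\lambda^8\mathcal E_1}D.\tag{A.8}$$

By Hoeffding's inequality, $|U_\lambda-EU_\lambda|\le J/\sqrt D$ except with probability $2e^{-J^2}$. On this event, $|U_\lambda^{\lambda^2}-S_\lambda|\lesssim J^2/\sqrt D=o(J^{-2})$. Since $d_\lambda\le J$, applying (A.1) to $\Pi_{d_\lambda}'$ gives $|F_\lambda-f_\lambda|\lesssim J^4/\sqrt D$. Using (A.6) on the exceptional event, we see that replacing every $F_\lambda$ by $f_\lambda$ changes $G(X_j)$ by $J^{O(1)}$ in mean square.

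Put $\chi_\infty=1-\sum_\lambda\chi_\lambda$ and $f_\infty=0$. After this replacement, and dropping the subscripts $j,k$, the error in one coordinate is

$$\sum_{\lambda\le\infty}\chi_\lambda(X)\{(1-f_\lambda)\varepsilon-f_\lambda\theta\}.$$

By convexity, its square is at most $\sum_{\lambda\le\infty}\chi_\lambda(X)\{(1-f_\lambda)\varepsilon^2+f_\lambda\theta^2\}$.

Since $\theta^2P(|X|\le2\lambda)\lesssim\min(\theta^2,\lambda^2)$, the terms in $\theta^2$ contribute $O(\sum_\lambda f_\lambda\mathcal E_\lambda)$ in total. By (A.8), this has the required form.

For the terms in $\varepsilon^2$, coordinates with $|\theta|>1/4$ contribute at most $16\mathcal E_1$. For the others, $E\{\chi_\lambda(X)\varepsilon^2\}\lesssim e^{-\lambda^2/64}$ and $E\{\chi_\infty(X)\varepsilon^2\}\lesssim1/n$. By (A.8), they contribute $O(\mathcal E_1+1)$. Since $\mathcal E_1=\min(\mathcal E_1,D/d_1^2)$, the proof is complete. ∎

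**Proof of Proposition 5.1.** Put $r=\|X_j\|/\sqrt D$ and $\rho=\|X_W\|/\sqrt N$. Let $X^>$ be the result of hard thresholding $X_j$ at $\tau$.

(a) Gaussian concentration gives $P(r^2>2)\le e^{-cD}$. If $r^2\le2$, the auxiliary probability that any auxiliary variable exceeds $t$ in absolute value is at most $2De^{-4J}$. When none does, step 2 returns $X^>$, and step 3 returns zero because $\psi$ vanishes on $[-t,t]$. All outputs have norm at most $\|X\|$, so

$$E\|\hat\theta^{[j]}-(1-w)X^>\|^2\lesssim1.$$

Separating the cases $|\theta_{j,k}|\le\tau/2$ and $|\theta_{j,k}|>\tau/2$ gives $E\|X^>-\theta_j\|^2\lesssim1+\mathcal E_\tau$. This proves (a).

(b) Let $\xi\sim N(0,1)$, $\pi_r=P(r|\xi|>t)$ and $Q_r=Q(e^{-1/r^2})$. Step 2 contributes

$$(1-w)\{\pi_rX_j+(1-\pi_r)X^>\}.$$

Step 3 contributes

$$B=\tfrac12wDL\,E^*\big[(ae+bg)\{|Y|\psi(Z)+Y|\psi(Z)|\}\big],\qquad Y=aZ+b\langle g,X_W\rangle,$$

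where $e$ and $g$ are independent and uniform on their spheres. By (A.2), and since $a\le w$ and $wL\lesssim\Gamma^{1/2}$,

$$\|P_WB\|\le wDLN^{-1/2}(ar+\rho)\lesssim w\|X_j\|+\rho\sqrt D.$$

This gives the bound in $W$.

Given $e$, the mean of $Y$ is $aZ$, and the mean of $|Y|$ is within $a|Z|$ of $b\mu_0\rho$. Applying (A.2) to $e$, we obtain

$$\|P_jB-\rho D\,E^*\{e\Psi(Z)\}\|\le w\|X_j\|.$$

By rotation invariance, $D\,E^*\{e\Psi(Z)\}=r^{-1}E^*\{\xi_D\Psi(r\xi_D)\}X_j$, where $\xi_D$ is $\sqrt D$ times a coordinate of $e$. The densities of $\xi_D$ and $\xi$ differ by $O(1/D)$ in $L_1$ (Diaconis and Freedman (1987)), and both have variance one. By Cauchy–Schwarz, replacing $\xi_D$ by $\xi$ changes this vector by $O(\|\Psi\|_\infty)=O(\sqrt D)$ in norm.

The substitution $y^2=\xi^2-2l/r^2$ and Stein's identity give, respectively,

$$r^{-1}E\{|\xi|(r^2\xi^2-2l)_+^{1/2}\}=e^{-l/r^2},\qquad r^{-1}E\{|\xi|(r|\xi|-t)_+\}=\pi_r.$$

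Thus $r^{-1}E\{\xi\Psi(r\xi)\}=Q_r-\pi_r$. Collecting terms, with the remainder measured in norm,

$$P_j\hat\theta^{[j]}-X_j=-(1-Q_r)X_j+(1-\pi_r)X^>+(\rho-1)(Q_r-\pi_r)X_j+O\big(\rho\sqrt D+w\|X_j\|\big).\tag{A.9}$$

As $\Gamma\ge n^c$, the bound $\sum_{i\le d}\binom{9J}i2^i\le(18eJ/d)^d$ shows that $d\gtrsim J$. The quantity $1-Q_r$ is a binomial tail probability, so

$$1-Q_r\le\min\Big\{1,\frac{9J}{(d+1)r^2}\Big\}.$$

Hence $(1-Q_r)\|X_j\|\lesssim\sqrt D$. Also $1-\pi_r\le t/r$, so $(1-\pi_r)\|X_j\|\le t\sqrt D$.

Since $E(\rho-1)^2\lesssim1/J$, the first and third terms of (A.9) have mean square $O(D)$. The second has mean square at most $\min(t^2D,E\|X^>\|^2)$, and

$$E\|X^>\|^2\le\tau^{2-p}E\|X_j\|_p^p\lesssim D+\tau^{2-p}\|\theta_j\|_p^p.$$

Together with $E\|X_j-\theta_j\|^2=D$, this proves (b). ∎

**Proof of Theorem 5.1.** The smooth coefficient enters no decision and adds one to the risk, so we omit it. If $p=\infty$, we replace it by a finite $p>\max(2,1/\nu)$, which enlarges the ball and leaves $\gamma_+=0$. Let $\bar\theta$ be the $E^*$-average of the whole procedure. Propositions 4.1 and 5.1(a) give $R(\bar\theta,0)\le n^{o(1)}$.

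Let $\theta\in b^\nu_{p,q}(C)$, with $1\le C\le\tau$. Then

$$\|\theta_j\|_p^p\le D(M/D)^{1/\alpha},\qquad\|\theta_j\|^2\le C^2nD^{-2\min(\nu,s)},\qquad s>1/2.\tag{A.10}$$

Call a term *negligible* if it is $O(Mn^{-c})$. Such terms can be summed over $j$ and $\lambda$.

*Extreme levels.* The kept levels contribute at most $2\tau$. A level with $D>n/\tau$, including $W$, has $\|\theta_j\|^2\le\tau^3n^{(1-2\nu)_+}$, which is negligible. In particular, the conditions on $\|\theta\|$ and $\|\theta_W\|$ in both propositions hold.

*Coarse levels.* For $p\le2$, we have $\mathcal E_\lambda\le\lambda^{2-p}D(M/D)^{1/\alpha}$. Splitting at $D=M(d^2\lambda^{2-p})^\alpha$ and summing two geometric series gives, for any $d>0$,

$$\sum_j\min(\mathcal E_\lambda,D/d^2)\lesssim Md^{2\alpha-2}\lambda^{(2-p)\alpha}.\tag{A.11}$$

If $p\ge2$, then $\|\theta_j\|^2\le D(M/D)^{2\nu+1}$, so (A.11) holds with $p=2$ and $\alpha=1/(2\nu+1)$. Taking $d=\min(\lambda^3,\sqrt J)\le d_\lambda$ and summing over the $O(\log J)$ values of $\lambda$ gives $O(M)$.

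If $p<2$, then $\nu>1/2$, and $M\le n^{1/2-2c_1}$ for some $c_1>0$. When $D>Mn^{c_1}$, the quantity

$$\mathcal E_\lambda\le\mathcal E_\tau\le\tau^2M(M/D)^{1/\alpha-1}\tag{A.12}$$

is negligible. At the other levels, $\kappa\ge c_1J/5$. By (A.11), they contribute at most a constant times

$$M\sum_\lambda\big\{\lambda^{2\gamma-2(1-\alpha)}+J^{2\alpha-2}\lambda^{(2-p)\alpha}\big\}\lesssim MJ^{\gamma_+}.$$

The remaining terms in Proposition 4.1 are negligible.

*Fine levels.* The term $w^2\|\theta_j\|^2$ is negligible. For $p\le2$, it is at most $\tau^2\Gamma^{2\eta}\le\tau^2n^\eta$, and $\eta<1/(2\nu+1)$. For $p>2$, the inequality $w^2\le(D/n)^{1/2}$ bounds it by $\tau^2\max(n^{3/4-\nu},n^{1-2\nu})$, and both exponents are less than $1/(2\nu+1)$.

If $p\le2$, then $\|\theta_j\|^2/D\le\tau^2n^{1/2-s}\to0$. Proposition 5.1(a) thus applies at every fine level. Since $\nu>1/2$, the term $\mathcal E_\tau$ is negligible as in (A.12).

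If $p>2$, the levels covered by part (a) have $\mathcal E_\tau\le\min\{D,M(M/D)^{2\nu}\}$, which sums to $O(M)$. By (A.10), every other level has $D\le16M$, so part (b) applies and the terms $D$ sum to $O(M)$. For the minimum in (b), use $JD$ when $D\le M/J$, and $\tau^{2-p}DJ^{1/\alpha}\le D$ otherwise. The sum is again $O(M)$.

*The component in $W$.* By Minkowski's inequality and the two propositions,

$$\big(E\|P_W\bar\theta\|^2\big)^{1/2}\lesssim o(\sqrt M)+\sum_{j:\,D\le16M}\sqrt D\lesssim\sqrt M.$$

Altogether, $R(\bar\theta,\theta)\lesssim MJ^{\gamma_+}$.

*A finite average.* We use a uniform version of Maurey's sampling argument. Draw $K=n^4$ independent realisations of the procedure. Let $\hat\theta$ be their mean, and put $\Delta(\theta)=(E_\theta\|\hat\theta-\bar\theta\|^2)^{1/2}$.

For $\|\theta\|\le n$, each realisation has norm at most $2n$ in $L_2(P_\theta)$. Hence $E^*\Delta(\theta)\le2n/\sqrt K\le1$, and changing one realisation changes $\Delta(\theta)$ by at most $4n/K$. The bounded differences inequality gives

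$$P^*\{\Delta(\theta)>2\}\le e^{-n^2/8}.$$

The ball $\|\theta\|\le n$ has an $n^{-2}$-net with at most $(3n^3)^n$ points. Some choice of the realisations therefore satisfies $\Delta\le2$ on the whole net. The gradient of $\Delta^2$ is $E_\theta(\varepsilon\|\hat\theta-\bar\theta\|^2)$, which has norm $O(n^2)$, so $\Delta=O(1)$ on the ball. For this non-random choice, $R(\hat\theta,\theta)\le2R(\bar\theta,\theta)+O(1)$, which completes the proof. ∎

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39**, 930-945.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898-924.

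Cai, T. T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* **99**, 421-436.

Chesneau, C. and Lecué, G. (2009). Adapting to unknown smoothness by aggregation of thresholded wavelet estimators. *Statist. Sinica* **19**, 1407-1417.

Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics* (Edited by A. Antoniadis and G. Oppenheim), 125-150. Springer, New York.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* **23**, 397-423.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90**, 1200-1224.

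Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Fryzlewicz, P. (2007). Bivariate hard thresholding in wavelet function estimation. *Statist. Sinica* **17**, 1457-1481.

Johnstone, I. M. and Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* **33**, 1700-1752.

Kohn, R., Marron, J. S. and Yau, P. (2000). Wavelet estimation using Bayesian basis selection and basis averaging. *Statist. Sinica* **10**, 109-128.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4**, 301-313.

Safran, I., Eldan, R. and Shamir, O. (2019). Depth separations in neural networks: what is actually being separated? *Conference on Learning Theory*. arXiv:1904.06984.
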